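\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\bH{\mathbf{H}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bh{\mathbf{h}}
\def\bv{\mathbf{v}}
\def\cT{\mathcal{T}}
\def\cR{\mathcal{R}}
\def\cK{\mathcal{K}}
\def\cH{\mathcal{H}}
\def\cE{\mathcal{E}}
\def\Z{\mathbb{Z}}
\def\ee{\mathrm{e}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\supp{\operatorname{supp}}

\begin{document}
\title{Minimax Limits of One-Bit Hankel Matrix Completion with Sparse MIMO Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A radar with $M_t$ transmit and $M_r\ge M_t$ receive antennas has $m=M_tM_r$ virtual channels. Suppose that each channel reports one bit of the real part and one bit of the imaginary part of a single snapshot. We determine how accurately the rank-$r$ Hankel matrix of the filled array can be recovered, in the worst case over scenes, with the best antenna positions and thresholds. Up to subpolynomial factors, the normalized error is $r/m$ in the operator norm and in the angle spectrum. In the nuclear norm it is $r^{3/2}/m$, $r\sqrt{M_r}/m$ or $r^2/m$, according as $M_r\le r$, $r\le M_r\le r^2$ or $M_r\ge r^2$. The Frobenius error is determined when $M_r\ge r\sqrt{M_t}$. The upper bounds need no grid, separation or incoherence, and nuclear norm minimization attains them when $M_r\le r$. The lower bounds hold for every array and all fixed thresholds. They show that arrays whose virtual elements are all distinct can be polynomially worse than redundant arrays with the same numbers of antennas.
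\end{abstract}

\section{Introduction}
Multiple-input multiple-output (MIMO) radars obtain a wide aperture from few antennas, because every transmit--receive pair acts as a virtual element \cite{sun}. The holes of the resulting sparse array can be filled by completing a low-rank Hankel matrix. Eamaz, Yeganegi, Hu, Sun and Soltanalian \cite{source} proposed doing this from dithered one-bit data, and they observed clean angle spectra in simulation. Their guarantee treats the $n\times n$ Hankel matrix as a general matrix of rank $r$, and it needs at least about $rn$ uniformly sampled entries. A sparse MIMO array has far fewer channels, and their positions form a sumset. This leaves the basic design question open: how many physical antennas does a one-bit radar need, and where should they go, if one fixed design must work for every scene?

Earlier results address parts of this question. For unquantized data, Chen and Chi \cite{emac} complete a fixed incoherent Hankel matrix from $r\operatorname{polylog}n$ independent random samples. Random MIMO arrays recover a fixed on-grid scene from nearly $r$ channels \cite{rossi,hugel}, but the uniform guarantee in \cite{rossi} rests on coherence and is quadratic in $r$. Random rulers with about $\sqrt r$ elements suffice for a fixed nearly low-rank circulant covariance \cite{rulers}. For one-bit sensing of $r$-sparse vectors, $r/m$ is a lower bound on the uniform error \cite{jacques}, and it is attained up to logarithms by independent sub-Gaussian measurements with dither \cite{chenyuan}. Quantized spectral estimation has also been studied through Cram\'er--Rao bounds and atomic norms \cite{fuchi}, with many snapshots \cite{dlm}, and with quantizers that use feedback \cite{gunturk}. We know of no earlier minimax rate over MIMO geometries and thresholds.

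This paper gives that rate in the operator and nuclear norms for every split of the antennas, and in the Frobenius norm over part of the range. In particular, about $\sqrt{r/\varepsilon}$ physical antennas are necessary and sufficient to reproduce the angle spectrum of every $r$-target scene to within a fraction $\varepsilon$ of full scale. The nuclear and Frobenius errors also depend on how often a virtual position is repeated. Classical MIMO design tries to avoid such repetitions \cite{minred}; with one-bit data they can be necessary for optimal accuracy.

Several known ideas enter the proofs. The converse combines Maurey's empirical method \cite{maurey} with nested intervals in the spirit of \cite{peres}. The reduction from Hankel matrices to Fourier coefficients is an elementary form of Peller's dyadic decomposition \cite{peller}. Frequencies are hashed by odd dilations as in \cite{hikp}, and one dilation is reused across blocks of binary digits, as seeds are reused in block-source extraction \cite{nz}. Small hash families were used for the Walsh--Hadamard transform in \cite{ci}, and expanders were combined with incoherent inner matrices in \cite{glr}. The additional task here is to realize the hashes by a single sumset that also has prescribed multiplicities.

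\underline{\emph{Notation}}: The operator, Frobenius and nuclear norms are $\|\cdot\|_{\mathrm{op}}$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_\star$, and $\sigma_j(\cdot)$ is the $j$th largest singular value. We write $\ee(\theta)=e^{2\pi\mathrm j\theta}$ and $(x)^+=\max\{x,0\}$, and $\|\theta\|$ is the distance from a real number $\theta$ to $\Z$. The letters $C,c$ denote positive absolute constants that may change from line to line. Put
\[
L=\log_2(4n),\qquad \Lambda=L\exp\big(\sqrt{\ln r\,\ln L}\big).
\]
For every $\gamma>0$ we have $\Lambda\le r^{\gamma}L^{1+1/(4\gamma)}$, so $\Lambda=n^{o(1)}$. We write $x\lessapprox y$ if $x\le\Lambda^Cy$, and $x\approx y$ if also $y\lessapprox x$.

\section{Sparse MIMO Radar With One-Bit Channels}
We first describe the array and the completion problem, and then state the guarantees.

\subsection{Array Model}
Consider a uniform linear array with $2n-1$ elements at half-wavelength spacing. A noiseless snapshot of $r$ far-field targets with amplitudes $s_l$ and azimuths $\theta_l$ is
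\begin{equation}\label{scene}
x_t=\sum_{l=1}^r s_lz_l^t,\qquad z_l=e^{\mathrm j\pi\sin\theta_l},\qquad 0\le t\le 2n-2 .
\end{equation}
The Hankel matrix $\X=\cH(\bx)=[x_{i+j}]_{0\le i,j<n}$ has rank at most $r$. We identify $\X$ with $\bx$. Its angle spectrum is
\[
S_{\X}(\theta)=n^{-2}\sum_{i,j}x_{i+j}\,e^{-\mathrm j\pi(i+j)\sin\theta},
\]
which is the Fourier transform of $\bx$ with a triangular window. Note that $|S_{\X}(\theta)|\le\|\X\|_{\mathrm{op}}/n$.

An \emph{array of size $(M_t,M_r)$} is a pair $\cT,\cR\subset\Z$ with $|\cT|\le M_t$, $|\cR|\le M_r$ and $\cT+\cR\subset\{0,\dots,2n-2\}$. Channel $(i,j)\in\cT\times\cR$ receives $x_{i+j}$. The \emph{multiplicity} of position $t$ is
\[
w_t=\big|\{(i,j)\in\cT\times\cR:\ i+j=t\}\big| .
\]
Throughout, $n\ge4$ is a power of two and
\begin{equation}\label{standing}
M_t\le M_r,\qquad r\le m:=M_tM_r\le n,\qquad \epsilon:=r/m .
\end{equation}
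The first condition is no restriction, by symmetry. The condition $m\le n$ says that the array is sparse.

\subsection{Completion From One-Bit Data}
As in \cite{source}, the dynamic range $\alpha$ is known. Let $\mathcal B$ be the set of $n\times n$ Hankel matrices whose entries have real and imaginary parts in $[-\alpha,\alpha]$, and let
\[
\cK_r=\{\X\in\mathcal B:\operatorname{rank}\X\le r\}.
\]
This class allows targets that are arbitrarily close together. Each channel has two fixed thresholds, and the data are
\[
Q(\X)=\Big[\operatorname{sgn}\big(\re x_{i+j}-\tau^{(R)}_{i,j}\big)+\mathrm j\operatorname{sgn}\big(\im x_{i+j}-\tau^{(I)}_{i,j}\big)\Big]_{(i,j)\in\cT\times\cR},
\]
with $\operatorname{sgn}0=1$.

\begin{definition}
Two matrices $\X,\Y\in\mathcal B$ are \emph{consistent} if $Q(\X)=Q(\Y)$.
\end{definition}

We consider two decoders. The first returns any member of $\cK_r$ consistent with the data. The second is the convex program
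\begin{equation}\label{sdp}
\underset{\Y\in\mathcal B}{\text{minimize}}\ \|\Y\|_\star\quad\text{subject to}\quad Q(\Y)=Q(\X).
\end{equation}
In \eqref{sdp} the sign constraints are imposed as non-strict linear inequalities, so this is a semidefinite program. The only consequence of consistency used in our upper bounds is that no threshold lies strictly between the two values compared with it.

\begin{definition}
For $\bullet\in\{\mathrm{op},\mathrm F,\star\}$, the \emph{minimax error} is
\[
\cE_\bullet=\inf\ \sup_{\X\in\cK_r}\frac{\|\bar\X(Q(\X))-\X\|_\bullet}{\alpha n},
\]
where the infimum is over all arrays of size $(M_t,M_r)$, all thresholds and all decoders $\bar\X(\cdot)$.
\end{definition}

\subsection{Theoretical Guarantees and Their Limits}
Define
\begin{equation}\label{kdef}
k=\min\big\{r,\max\{1,M_r/r\}\big\},\qquad
\bar k=\min\big\{r,\max\{k,(k/\epsilon)^{1/4}\}\big\}.
\end{equation}

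\begin{theorem}\label{main}
Under \eqref{standing},
\[
\cE_{\mathrm{op}}\approx\frac{r}{M_tM_r},\qquad
\cE_\star\approx\frac{r}{M_tM_r}\times
\begin{cases}\sqrt r,&M_r\le r,\\ \sqrt{M_r},&r\le M_r\le r^2,\\ r,&M_r\ge r^2,\end{cases}
\]
and $\sqrt k\,\epsilon\lessapprox\cE_{\mathrm F}\lessapprox\sqrt{\bar k}\,\epsilon$. The two Frobenius bounds agree if $M_r\ge r\sqrt{M_t}$ or $M_r\ge r^2$. The minimax value of $\alpha^{-1}\sup_\theta|S_{\bar\X}(\theta)-S_\X(\theta)|$ is also $\approx r/(M_tM_r)$.
\end{theorem}

Theorem~\ref{main} follows from the next two theorems. In the first we take $J=M_t$, which is allowed because $w_t\le M_t$ for every array. A decoder must err by at least half the distance between two consistent matrices on one of them.

\begin{theorem}[Converse]\label{lower}
Fix any array of size $(M_t,M_r)$, any thresholds, and $J\ge1$ with $w_t\le J$ for all $t$. Put $k_J=\min\{r,\max\{1,m/(rJ)\}\}$. There is a consistent pair $\X,\Y\in\cK_r$ with
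\[
\|\X-\Y\|_{\mathrm{op}}\ge n|S_\X(0)-S_\Y(0)|\ge cL^{-4}\alpha n\epsilon ,
\]
and there is a consistent pair in $\cK_r$ with
\[
\|\X-\Y\|_{\mathrm F}\ge cL^{-4}\alpha n\sqrt{k_J}\,\epsilon,\qquad
\|\X-\Y\|_\star\ge cL^{-4}\alpha n\sqrt{rk_J}\,\epsilon .
\]
All four matrices come from scenes \eqref{scene} with $z_l^{2n}=1$.
\end{theorem}

\begin{theorem}[Achievability]\label{upper}
There is an array of size $(M_t,M_r)$ with the following property. Draw all thresholds independently and uniformly from $[-\alpha,\alpha]$. With probability at least $1-1/n$, the following hold for all $\X\in\cK_r$ simultaneously.

(i) Every $\bar\X\in\cK_r$ consistent with $\X$ satisfies
\begin{equation}\label{three}
\|\bar\X-\X\|_{\mathrm{op}}\lessapprox\alpha n\epsilon,\qquad
\|\bar\X-\X\|_{\mathrm F}\lessapprox\alpha n\sqrt{\bar k}\,\epsilon,\qquad
\|\bar\X-\X\|_\star\lessapprox\alpha n\sqrt{rk}\,\epsilon .
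\end{equation}

(ii) Every solution $\bar\X$ of \eqref{sdp} satisfies $\|\bar\X-\X\|_{\mathrm{op}}\lessapprox\alpha n\epsilon\sqrt{\max\{1,M_r/r\}}$. If $M_r\le r$, it satisfies all of \eqref{three}.
\end{theorem}

The proofs are in Appendices~\ref{appA} and~\ref{appB}. Both are governed by two conditions on a low-rank difference $\bh$. Up to logarithms, these are
\begin{equation}\label{twocond}
\max_tw_t|h_t|\lesssim\alpha\qquad\text{and}\qquad\sum_tw_t|h_t|\lesssim\alpha r .
\end{equation}
Uniform dither forces both conditions on the difference of any consistent pair in $\cK_r$. Conversely, a small real difference that obeys them can be hidden behind a suitable background scene, whatever the thresholds are. The array in Theorem~\ref{upper} is built so that \eqref{twocond} forces $\cH(\bh)$ to be small. It is found by random trials whose success can be verified in time polynomial in $n$.

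\section{Comparison of Array Geometries}
Table~\ref{tab} evaluates the theorems for $m=r^2$ channels and an aperture polynomial in $r$. Every row uses the same number of bits. The entries are proved rates, not simulations.

\begin{table}[h]
\centering
\caption{Normalized worst-case error for $M_tM_r=r^2$, up to factors $r^{o(1)}$}\label{tab}
\begin{tabular}{lccc}
\toprule
Array & Operator & Frobenius & Nuclear\\
\midrule
Any array with distinct virtual elements & $\ge r^{-1}$ & $\ge r^{-1/2}$ & $\ge1$\\
Best array, $M_t=1$ & $r^{-1}$ & $r^{-1/2}$ & $1$\\
Best array, $M_t=r^{1/2}$ & $r^{-1}$ & $r^{-3/4}$ & $r^{-1/4}$\\
Best array, $M_t=r^{2/3}$ & $r^{-1}$ & $r^{-5/6}$ & $r^{-1/3}$\\
Best array, $M_t=M_r=r$ & $r^{-1}$ & between $r^{-1}$ and $r^{-7/8}$ & $r^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

The first row shows that distinct virtual elements cannot deliver the uniform Euclidean rate $r/m$ known for sub-Gaussian measurements, however the thresholds are chosen. The last row shows that an array with repeated positions does polynomially better, and the convex program \eqref{sdp} realizes this gain.

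\section{Discussion}
The worst-case accuracy of the angle spectrum is set by the number of channels per target. Hence, for $r/\varepsilon\le n/\Lambda^C$, accuracy $\varepsilon\alpha$ costs $M_t+M_r\approx\sqrt{r/\varepsilon}$ antennas. The uniform dither used in \cite{source} attains every minimax rate determined here. For those rates, the remaining polynomial gains come from the geometry alone.

Two questions remain open. The Frobenius bounds do not match when $M_r<\min\{r\sqrt{M_t},r^2\}$. For $M_r>r$, we do not know a polynomial-time decoder that attains \eqref{three}. In addition, the model has no noise before the comparators, and the factors $\Lambda^C$ are too large to give useful numbers for small devices such as the $6\times8$ array of \cite{source}.

\appendices
\section{Proof of Theorem~\ref{lower}}\label{appA}
In both appendices we scale so that $\alpha=1$. A function $g$ on $\Z_N$ is written as $g(t)=\sum_{\omega\in\Z_N}v_\omega\ee(\omega t/N)$. We denote by $v_1^*\ge v_2^*\ge\cdots$ the sorted moduli $|v_\omega|$, padded with zeros. We start with Maurey's lemma.

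\begin{lemma}\label{maurey}
Let $N\le4n$, $\|\bv\|_1\le\Gamma$ and $\eta>0$. Then $g$ is uniformly within $\eta$ of an average of $\lceil CL\Gamma^2/\eta^2\rceil$ functions of the form $2\Gamma\,\mathrm j^{s}\ee(\omega t/N)$, $s\in\{0,1,2,3\}$. Consequently, the set of all such $g$ is covered by $\exp\big(CL^2(1+\Gamma^2/\eta^2)\big)$ sets of uniform diameter at most $2\eta$.
\end{lemma}
\begin{IEEEproof}
The function $g$ is a convex combination of these $4N$ functions. Sample from this combination independently, and apply Hoeffding's inequality at each of the $N$ points. Counting the possible averages gives the cover.
\end{IEEEproof}

The next lemma constructs the background scene. For a subset of $\mathbb R$, $|\cdot|$ denotes Lebesgue measure.

\begin{lemma}\label{avoid}
Let $S\ge1$ be an integer. For $0\le t\le2n-2$, let $Z_t\subset\mathbb R$ be a finite, possibly empty, union of closed intervals of length at least $2^{-S}$. Suppose that $|Z_t|\le1/5$ for all $t$ and $\sum_t|Z_t|\le K$. Then there is a real sequence $\bx$ with $|x_t|\le1/2$ and $x_t\notin Z_t$ for all $t$, which is a constant plus a combination of at most $CKS^3L$ exponentials $\ee(\omega t/(2n))$, $\omega\in\Z$.
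\end{lemma}
\begin{IEEEproof}
We maintain intervals $I_t=[x_t-d,x_t+d]$ and densities $\pi_t=|Z_t\cap I_t|/(2d)$. Start from $\bx=\mathbf 0$ and $d=1/2$, and put $\eta=1/(2S)$. After $s\le S$ steps we will have
\begin{equation}\label{inv}
\max_t\pi_t\le\tfrac15(1-\eta)^{-s},\qquad\sum_t\pi_t\le K(1-\eta)^{-s}.
\end{equation}
This holds for $s=0$. Note that $(1-\eta)^{-S}\le2$.

To make a step, let $\pi_t^+$ and $\pi_t^-$ be the densities of $Z_t$ in the upper and lower halves of $I_t$. Their average is $\pi_t$, so there is a sign $\varsigma$ with $\sum_t\pi_t^\varsigma\le\sum_t\pi_t$. Put
\[
F=\{t:\pi_t^\varsigma>\max\{1/5,\pi_t\}\},\qquad\text{so that }|F|\le10K .
\]
Select the half $\varsigma$ for $t\notin F$ and the opposite half for $t\in F$. In both cases the selected density is at most $\pi^\varsigma_t$ and at most $\max\{1/5,\pi_t\}$. The selected half has center $x_t+\varsigma\frac d2(1-2\cdot\mathbf 1_F(t))$.

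By Parseval and Cauchy--Schwarz, the Fourier coefficients of $\mathbf 1_F$ on $\Z_{2n}$ have $\ell_1$-norm at most $\sqrt{|F|}$. Apply Lemma~\ref{maurey} and take real parts. This gives a real $f$ with $\|f-\mathbf 1_F\|_\infty\le\eta/2$ that uses at most $C|F|S^2L$ exponentials; take $f=0$ if $F$ is empty. Update
\[
x_t\leftarrow x_t+\varsigma\tfrac d2\,(1-2f(t)),\qquad d\leftarrow(1-\eta)\,d/2 .
\]
Each new interval lies in the selected half and occupies a fraction $1-\eta$ of it. Hence \eqref{inv} is preserved.

After $S$ steps, $2d\le2^{-S}$ and $\pi_t\le2/5$. If $x_t$ belonged to $Z_t$, then $Z_t$ would contain one half of $I_t$, giving $\pi_t\ge1/2$. So $x_t\notin Z_t$. The intervals are nested, so $|x_t|\le1/2$. Summing over the steps bounds the number of exponentials.
\end{IEEEproof}

We now prove the theorem. Let $\kappa\in\{1,k_J\}$, and let $\rho$ be the largest power of two not exceeding $\lceil r/2\rceil$. Then $\rho>r/4$ and $\rho$ divides $n$. The \emph{load} of a residue class modulo $\rho$ is the sum of $w_t$ over the class. Choose the $s=\lceil\rho/(2\kappa)\rceil$ classes of least load. Since $\kappa\le r$,
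\[
\frac1{2\kappa}\le\frac s\rho\le\frac5\kappa .
\]
The chosen classes have total load at most $5m/\kappa$. Each of them has load at most $m/(\rho-s+1)\le8/\epsilon$.

Let $h_0=c_0\kappa\epsilon/L^4$, where $c_0$ is a small absolute constant. Let $\bh$ be $\rho$-periodic, equal to $\pm h_0$ on each chosen class and zero elsewhere. Since $\kappa\epsilon\le\max\{\epsilon,1/J\}$, we have $h_0\le c_0$. For the same reason,
\[
w_t|h_t|\le\min\{J,8/\epsilon\}\,h_0\le8c_0 .
\]

If $h_t\ne0$, let $Z_t$ be the union of the intervals $[\tau^{(R)}_{i,j}-h_0,\tau^{(R)}_{i,j}+h_0]$ over the channels with $i+j=t$. Otherwise let $Z_t$ be empty. Then $|Z_t|\le16c_0$ and $\sum_t|Z_t|\le10c_0r/L^4$. Since $h_0\ge c_0/(nL^4)$, Lemma~\ref{avoid} applies with $S\le C(L+\ln(1/c_0))$. For small $c_0$ it gives a sequence $\bx$ with at most $\lfloor r/2\rfloor$ nonconstant exponentials.

The $\rho$ frequencies available to $\bh$ include zero. Hence $\bx$ and $\by=\bx+\bh$ are scenes with at most $r$ targets, and both lie in $\cK_r$. They are real. Wherever they differ, no threshold for the real part lies within $h_0$ of $x_t$. So they are consistent.

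Let $\bv$ be the Fourier coefficients of $\bh$ on $\Z_\rho$. Since $\rho$ divides $n$, the nonzero singular values of $\cH(\bh)$ are the nonzero numbers $n|v_\omega|$, and $S_{\cH(\bh)}(0)=v_0$.

For the first pair, take $\kappa=1$ and all signs positive. Then $v_0\ge h_0/2$.

For the second pair, take $\kappa=k_J$. Any choice of signs gives $\|\cH(\bh)\|_{\mathrm F}=nh_0\sqrt{s/\rho}\ge nh_0/\sqrt{2\kappa}$. For independent random signs, Khintchine's inequality gives $\mathbb E|v_\omega|\ge ch_0\sqrt s/\rho$ for each $\omega$. Hence some choice of signs has $\|\cH(\bh)\|_\star\ge cnh_0\sqrt{r/\kappa}$. Substituting the value of $h_0$ completes the proof.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{upper}}\label{appB}
Write $\bH=\bar\X-\X=\cH(\bh)$. For both decoders,
\begin{equation}\label{cone}
\|\bH\|_\star\le2\sum_{j\le r}\sigma_j(\bH).
\end{equation}
In case (i) this holds because $\bH$ has rank at most $2r$. In case (ii), Mirsky's inequality \cite{mirsky} gives
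\[
\|\X\|_\star\ge\|\X+\bH\|_\star\ge\sum_j|\sigma_j(\X)-\sigma_j(\bH)|\ge\|\X\|_\star-\sum_{j\le r}\sigma_j(\bH)+\sum_{j>r}\sigma_j(\bH).
\]
We always have $\|\bH\|_{\mathrm F}\le3n$, and so $\|\bH\|_\star\le6n\sqrt r$ by \eqref{cone}. The theorem is therefore trivial when $m\lessapprox r$. In particular we may assume $r<n$.

We first allow the array to exceed the sizes $M_t$ and $M_r$ by a factor $\Lambda^C$. The excess is removed at the end.

\subsection{From Singular Values to Fourier Coefficients}
A \emph{window} of scale $\ell$ is a function $\psi(t)=(\ell-|t+1-u|)^+$, where $(\ell,u)$ is one of
\[
(1,1),\qquad(n/2,n),\qquad(\ell,2\ell)\text{ or }(\ell,3\ell)\text{ with }\ell\in\{1,2,4,\dots,n/4\}.
\]
The mirror images of these functions under $t\mapsto2n-2-t$ are also windows. For them, everything below is applied after reversing the order of the rows and of the columns. There are at most $4L$ windows. If $\psi(t)>0$, then $t<4\ell$ and the $t$th anti-diagonal has at least $\ell$ entries.

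Given a window, put $N=8\ell$ and regard $g(t)=\psi(t)h_t$ as a function on $\Z_N=\{0,\dots,N-1\}$, equal to zero off the window. Let $\bv$ be its Fourier coefficients.

\begin{lemma}\label{windows}
For every Hankel matrix $\bH$ and every window, $\|\bv\|_1\le\|\bH\|_\star$. Moreover $\bH=\sum_\psi\bH_\psi$, where $\sigma_j(\bH_\psi)\le8v_j^*$ for all $j$ and $\bv$ is the vector belonging to $\psi$.
\end{lemma}
\begin{IEEEproof}
Let $\mathbf B$ be a contiguous $\ell\times\ell$ block of $\bH$ whose top left entry has index sum $u-\ell$. It has exactly $\psi(t)$ entries on anti-diagonal $t$. Hence $|v_\omega|=N^{-1}|\mathbf a_\omega^\top\mathbf B\mathbf a_\omega|$, where $\mathbf a_\omega=[\ee(-\omega i/N)]_{0\le i<\ell}$. We have $\sum_\omega|\mathbf a_\omega^\top\mathbf z|^2=N\|\mathbf z\|_2^2$ for every $\mathbf z$. The singular value decomposition of $\mathbf B$ and Cauchy--Schwarz give $\|\bv\|_1\le\|\mathbf B\|_\star\le\|\bH\|_\star$.

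Next take the piecewise linear partition of unity in the variable $t+1$ with nodes $1,2,4,\dots,n$ and their mirror images. For $2\le 2\ell<n$, the hat function at $2\ell$ is $(\psi_{\ell,2\ell}+\frac12\psi_{\ell,3\ell})/\ell$. The hat functions at $1$ and $n$ are single windows divided by their scales. Thus $\bH=\sum_\psi\gamma_\psi\cH(g)/\ell$ with $\gamma_\psi\in\{1/2,1\}$.

The matrix $\cH(g)$ vanishes outside its first $4\ell$ rows and columns. There it is a submatrix of $[g((i+j)\bmod N)]_{i,j\in\Z_N}$, whose singular values are $N|v_\omega|=8\ell|v_\omega|$.
\end{IEEEproof}

\subsection{A Small Family of Beamformers}
Put $b=\lceil\Lambda\rceil$ and $q=16bL$. Below, $a\ge0$ is an integer with $(2bL)^a\le r$. This implies $a\le L$ and $L^a\le\Lambda$, so $(CL)^a\lessapprox1$.

\begin{lemma}\label{tree}
Let $\nu\le L$ and $S\subset\Z_{2^\nu}$ with $|S|\ge(2bL)^a$. There are levels $0\le\nu_0<\dots<\nu_a=\nu$ and a nonempty $S_0\subset S$ with the following properties. The set $S_0$ lies in one class modulo $2^{\nu_0}$. For $1\le i\le a$, each class modulo $2^{\nu_{i-1}}$ that meets $S_0$ contains exactly $b$ classes modulo $2^{\nu_i}$ that meet $S_0$. In particular, $|S_0|=b^a$.
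\end{lemma}
\begin{IEEEproof}
For $a=0$ take one point. For $a\ge1$, call a class modulo a power of two \emph{heavy} if it contains at least $b$ points of $S$. The whole group is heavy, and singletons are not. Assign each point of $S$ to the smallest heavy class containing it. A class receives points only from those of its two subclasses that are not heavy, so it receives fewer than $2b$ points.

There are thus at least $|S|/(2b)$ heavy classes. At least $(2bL)^{a-1}$ of them have a common modulus $2^l$ with $l<\nu$. Apply induction to these classes, viewed as a subset of $\Z_{2^l}$. Then keep $b$ points of $S$ in each selected class.
\end{IEEEproof}

For a probability measure $\xi$ on $\Z_N$, write $\hat\xi(\omega)=\sum_t\xi_t\ee(\omega t/N)$. Its peak sidelobe is $\beta(\xi)=\max_{\omega\ne0}|\hat\xi(\omega)|$.

\begin{lemma}\label{beam}
Let $N=2^\nu$ with $8\le N\le4n$. There is a family $\mathcal G_a$ of $\lessapprox1$ probability measures $\varphi=\varphi_1*\dots*\varphi_a$ on $\Z_N$, with each $\varphi_i$ a probability measure on a progression $G_i=\{ud_i:|u|<q\}$, such that the following holds. For every $g$ and every $j$ with $(2bL)^a\le j<(2bL)^{a+1}$, some $\varphi\in\mathcal G_a$ satisfies
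\begin{equation}\label{beamineq}
v_j^*\lessapprox\frac{\beta(\xi)}{j}\|\bv\|_1+\frac1{\sqrt j}\|g\|_{L^2(\varphi*\xi)}
\end{equation}
for all probability measures $\xi$. Also $v_1^*\le\beta(\xi)\|\bv\|_1+\|g\|_{L^1(\xi)}$ for all $\xi$.
\end{lemma}
\begin{IEEEproof}
Let $d\in\Z_N$ have order $2^l>1$, and let $\sigma$ be a uniformly random odd residue. Then $\sigma d/N$ is uniform over the odd multiples of $2^{-l}$ modulo one, so $\Pr(\|\sigma d/N\|<1/q)\le4/q$. By Chernoff's bound there is a list $\Sigma$ of at most $CqL$ odd residues such that, for every $d\neq0$, at most a fraction $8/q$ of the list has $\|\sigma d/N\|<1/q$.

Let $\Phi(\theta)=|q^{-1}\sum_{u=0}^{q-1}\ee(u\theta)|^2$. Since $\Phi(\theta)\le\min\{1,(2q\|\theta\|)^{-2}\}$, any points $\theta_l$ that are $1/q$-separated modulo one satisfy
\begin{equation}\label{fejer}
\sum_l\Phi(\theta-\theta_l)\le2+\pi^2/12<3\qquad\text{for all }\theta .
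\end{equation}
For $\sigma\in\Sigma$ and $(\nu_1,\dots,\nu_a)\in\{1,\dots,\nu\}^a$, let $\varphi_i$ be the law of $(u-u')\sigma2^{\nu-\nu_i}$, with $u,u'$ independent and uniform on $\{0,\dots,q-1\}$. Then
\[
\hat\varphi(\omega)=\prod_{i=1}^a\Phi(\sigma\omega/2^{\nu_i}).
\]
These measures form $\mathcal G_a$, and there are at most $|\Sigma|L^a\lessapprox1$ of them. For $a=0$, $\varphi$ is the point mass at zero.

We may assume $j\le N$. Apply Lemma~\ref{tree} to the positions of the $j$ largest coefficients. Call $\omega\in S_0$ \emph{isolated} by $\sigma$ if, for every $1\le i\le a$, the phase $\sigma\omega/2^{\nu_i}$ is at distance at least $1/q$ from the phases of its $b-1$ sibling classes at level $\nu_i$. Each $\omega$ fails to be isolated for at most a fraction $8ab/q\le1/2$ of $\Sigma$. So some $\sigma$ isolates a set $S_1\subset S_0$ with $|S_1|\ge b^a/2$, and then $j\lessapprox|S_1|$.

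Take the $\varphi$ given by this $\sigma$ and these levels. The $i$th factor of $\hat\varphi(\omega'-\omega)$ depends on $\omega$ only modulo $2^{\nu_i}$. Summing over the tree from the leaves to the root, and using \eqref{fejer} at each level, gives
\begin{equation}\label{schur}
\sum_{\omega\in S_1}\hat\varphi(\omega'-\omega)\le3^a\qquad\text{for all }\omega'\in\Z_N .
\end{equation}

Let $p=\varphi*\xi$ and $z_\omega=\sum_tp_tg(t)\ee(-\omega t/N)=\sum_{\omega'}v_{\omega'}\hat p(\omega'-\omega)$. Then
\begin{equation}\label{single}
|v_\omega|\le|z_\omega|+\beta(\xi)\sum_{\omega'}|v_{\omega'}|\hat\varphi(\omega'-\omega).
\end{equation}
By \eqref{schur}, the Gram matrix in $L^2(p)$ of the characters indexed by $S_1$ has absolute row sums at most $3^a$. Hence $\sum_{\omega\in S_1}|z_\omega|^2\le3^a\|g\|_{L^2(p)}^2$. Summing \eqref{single} over $S_1$ yields
\[
|S_1|\,v_j^*\le3^a\beta(\xi)\|\bv\|_1+\sqrt{3^a|S_1|}\,\|g\|_{L^2(p)},
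\]
which proves \eqref{beamineq}. The last claim is \eqref{single} with $a=0$.
\end{IEEEproof}

\subsection{Construction of the Array}
Put $J_0=\min\{M_t,1/\epsilon\}$. Given an array and a window, call a probability measure $p$ on $\Z_N$ \emph{$J$-admissible} if
\begin{equation}\label{adm}
w_t\ge\Lambda^{-C_0}\,\frac\ell n\,\max\{J,\,mp_t\}\qquad\text{whenever }p_t\psi(t)>0 .
\end{equation}

\begin{lemma}\label{array}
For a suitable absolute constant $C_0$, there are $\cT,\cR\subset\{0,\dots,n-1\}$ with $|\cT|\le\Lambda^{C_0}M_t$ and $|\cR|\le\Lambda^{C_0}M_r$ such that the following holds. For every Hankel matrix $\bH$, every window, every $j\le r$ and every $J\in[1,J_0]$, some $J$-admissible $p$ satisfies
\begin{equation}\label{key}
v_j^*\le\frac1{128L^2j}\sqrt{\frac{J\max\{J,j\}}m}\;\|\bH\|_\star+\frac{\Lambda^{C_0}}{\sqrt j}\|g\|_{L^2(p)} .
\end{equation}
For $j=J=1$, the norm of $L^2(p)$ may be replaced by that of $L^1(p)$.
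\end{lemma}
\begin{IEEEproof}
By rounding down, it suffices to treat $J$ that are powers of two. We build one subarray for each choice of window, $a$, $\varphi\in\mathcal G_a$ and $J$. There are $\lessapprox1$ choices. The final $\cT$ and $\cR$ are the unions of the transmit and receive sets, and taking unions can only increase multiplicities. Write $M_1=M_t$ and $M_2=M_r$.

\emph{Splitting the progressions.} Partition $\{1,\dots,a\}$ into $I_0,I_1,I_2$ with
\[
|I_0|=\min\{a,\lceil\log_bJ\rceil\},\qquad|I_1|=\min\{a-|I_0|,\lceil\log_b(M_1/J)\rceil\}.
\]
Since $J^2\le m$ and $Jb^a\le Jr\le m$,
\[
b^{|I_1|+|I_2|}\le\max\{1,b^a/J\}\le(M_1/J)(M_2/J).
\]
It follows that $b^{|I_l|}\le bM_l/J$ for $l=1,2$.

Let $A=\sum_{i\in I_0}G_i+\{-u,\dots,u\}\subset\Z_N$, where $u\ge0$ is least such that $|A|\ge\min\{J,N\}$. Increasing $u$ by one at most triples $|A|$, so $|A|\le\max\{3J,(2q)^{|I_0|}\}\lessapprox J$. The set $A$ will appear on both sides of the array, which creates the repetitions. For $l=1,2$, put $B_l=A+\sum_{i\in I_l}G_i$. Then
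\[
|B_l|\lessapprox M_l,\qquad|B_1||B_2|\lessapprox J\max\{J,b^a\},\qquad|B_l+B_l+B_l|\le3^{a+1}|B_l| .
\]
The last bound holds because the threefold sum of a symmetric progression is covered by three of its translates.

\emph{Lowering the sidelobes.} Let $\Theta\ge1$ be a parameter, and let $\mu_l$ be the uniform measure on $B_l$. Let $\xi_l$ be the empirical measure of $P_l=\lceil\Theta M_l/|B_l|\rceil$ independent uniform points of $\Z_N$. By the Hoeffding and Chernoff bounds, we can fix these points so that
\[
\beta(\xi_l)\le C\sqrt{L/P_l},\qquad
\|\mu_l*\xi_l\|_\infty\le\frac2N+\frac{CL}{P_l|B_l|}\le\frac{CL}{\min\{N,M_l\}} .
\]
Put $\xi=\mu_1*\xi_1*\mu_2*\xi_2$ and $p=\varphi*\xi$. Then
\[
\beta(\xi)\le\frac{CL}{\sqrt{P_1P_2}}\lessapprox\frac1\Theta\sqrt{\frac{J\max\{J,b^a\}}m},
\]
with a constant independent of $\Theta$. Take $\Theta$ to be a large fixed power of $\Lambda$. Lemma~\ref{beam}, together with $b^a\le j$ and $\|\bv\|_1\le\|\bH\|_\star$, now gives \eqref{key} and its $L^1$ version. It remains to place antennas so that $p$ is admissible.

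\emph{Cyclic multiplicities.} Put $U_l=B_l+B_l+B_l+\supp\xi_l$. Then $|U_l|\le3^{a+1}|B_l|P_l\lessapprox M_l$. Let $w^\circ_t$ count the pairs in $U_1\times U_2$ with sum $t$ in $\Z_N$.

Factor $p=p^{(1)}*p^{(2)}$. Here $p^{(1)}$ is the convolution of $\mu_1*\xi_1$ with the $\varphi_i$ for $i\in I_0\cup I_1$, and $p^{(2)}$ is the convolution of $\mu_2*\xi_2$ with the $\varphi_i$ for $i\in I_2$. Each $p^{(l)}$ is supported in $B_l+B_l+\supp\xi_l\subset U_l$ and is bounded by $CL/\min\{N,M_l\}$. Therefore
\[
p_t\le CL^2w_t^\circ/\min\{N,m\}.
\]
If $p_t>0$, write $t=t_1+t_2$ with $t_l\in\supp p^{(l)}$. For every $y\in A$, the pair $(t_1+y,t_2-y)$ lies in $U_1\times U_2$. Hence $w^\circ_t\ge\min\{J,N\}$. Since $J\le m\le n$ and $\ell\le\min\{N,n\}$, both bounds together give $(\ell/n)\max\{J,mp_t\}\le CL^2w^\circ_t$.

\emph{Placing the antennas.} Put a transmitter at each $i$ with $0\le i<\min\{n,4\ell\}$ that is congruent modulo $\ell$ to a member of $U_1$. Place receivers in the same way using $U_2$. This uses at most $4|U_1|$ transmitters and $4|U_2|$ receivers.

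Suppose $\psi(t)>0$. The $w_t^\circ$ cyclic representations of $t$ have at least $w_t^\circ/8$ distinct first coordinates modulo $\ell$. Anti-diagonal $t$ meets at least $\ell$ consecutive rows, and all its row and column indices are below $4\ell$. So each of these residues gives a channel at position $t$. Thus $w_t\ge w_t^\circ/8$, which proves \eqref{adm}.
\end{IEEEproof}

\subsection{Consequences of Consistency}
\begin{lemma}\label{dither}
Fix an array with all $w_t\le n$, and draw the thresholds as in Theorem~\ref{upper}. Each of the following holds with probability at least $1-(4n)^{-5}$.

(a) Every consistent pair in $\mathcal B$ satisfies $w_t|x_t-y_t|\le CL$ for all $t$.

(b) Let $\mathcal F\subset\mathcal B\times\mathcal B$ be a fixed set that is covered by $e^D$ sets of uniform diameter at most $\eta$. Then every consistent pair in $\mathcal F$ satisfies
\[
\sum_tw_t\big(|x_t-y_t|-8\eta\big)^+\le C(D+L).
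\]
\end{lemma}
\begin{IEEEproof}
We treat real parts; imaginary parts are handled in the same way.

For (a), the claim is trivial if $w_t\le CL$. Otherwise divide $[-1,1]$ into at most $n$ equal intervals of length between $CL/w_t$ and $2CL/w_t$. The interior of one such interval misses all $w_t$ thresholds with probability at most $e^{-CL/2}$. Take a union bound over the intervals and over $t$.

For (b), choose a pair $(\bx',\by')\in\mathcal F$ in each covering set that meets $\mathcal F$. Let $I_t$ be the open interval between $\re x_t'$ and $\re y_t'$, shortened by $\eta$ at both ends; it may be empty. For every pair $(\bx,\by)$ in the same covering set, $I_t$ lies between $\re x_t$ and $\re y_t$, and $|I_t|\ge(|\re(x_t-y_t)|-4\eta)^+$. If this pair is consistent, then no $I_t$ contains a threshold of position $t$. That event has probability at most $\exp(-\frac12\sum_tw_t|I_t|)$. Take a union bound over the covering sets with $\sum_tw_t|I_t|>C(D+L)$.
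\end{IEEEproof}

\begin{lemma}\label{cover}
For $r<n$, the class $\cK_r$ is covered by $e^{CrL}$ sets of uniform diameter at most $1/n$.
\end{lemma}
\begin{IEEEproof}
We use two classical facts. First, every $n\times n$ Hankel matrix of rank at most $r<n$ is a limit of matrices $\cH(\bx)$ with $x_t=\sum_{l\le r}s_lz_l^t$ and $s_l,z_l\in\mathbb C$. This is the determinantal description of the secant varieties of the rational normal curve \cite[Prop.~9.7]{harris}. Second, $P\ge d$ real polynomials of degree at most $\Delta$ in $d$ variables have at most $(C\Delta P/d)^d$ sign patterns in $\{-1,0,1\}^P$ \cite{warren,pollack}.

Apply the second fact to $\re x_t-\gamma$ and $\im x_t-\gamma$, for $\gamma\in[-2,2]\cap\frac1{2n}\Z$. These are $O(n^2)$ polynomials of degree at most $2n$ in $4r$ real variables. So the exponential sums in $2\mathcal B$ lie in $e^{CrL}$ closed cubes of side $1/(2n)$. The union of these cubes is closed, and it contains $\cK_r$ by the first fact.
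\end{IEEEproof}

\subsection{Completion of the Proof}
Use the array of Lemma~\ref{array}. We apply Lemma~\ref{dither} at most $20L^2$ times, so the total failure probability is below $1/n$.

Let $\delta$ be the supremum of $n^{-1}\|g\|_{L^1(p)}$ over all windows and all $1$-admissible $p$. Clearly $\delta\le3$. If $p$ is $J$-admissible, then Lemma~\ref{dither}(a) and \eqref{adm} give $|g(t)|\lessapprox n/J$ on the support of $p$. Hence
\begin{equation}\label{holder}
\|g\|_{L^2(p)}^2\lessapprox n^2\delta/J .
\end{equation}

Take $J=J_0$ in \eqref{key}. The square root there is at most one, and $\sum_{j\le r}1/j\le L$. By \eqref{cone} and Lemma~\ref{windows},
\[
\|\bH\|_\star\le16\sum_\psi\sum_{j\le r}v_j^*\le\tfrac12\|\bH\|_\star+\Lambda^Cn\sqrt{r\delta/J_0}.
\]
Combining this with the $L^1$ version of \eqref{key} gives
\begin{equation}\label{both}
\|\bH\|_\star\lessapprox n\sqrt{r\delta/J_0},\qquad
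\|\bH\|_{\mathrm{op}}\lessapprox\frac{\|\bH\|_\star}{\sqrt m}+n\delta\lessapprox n\sqrt{\epsilon\delta/J_0}+n\delta .
\end{equation}
We will also use the identity $\epsilon/J_0=\epsilon^2\max\{1,M_r/r\}$.

\emph{Step 1: the bound $\delta\lessapprox\epsilon$ implies \eqref{three}.} The operator bound is immediate from \eqref{both}. The nuclear bound follows from \eqref{both} and from $\|\bH\|_\star\le2r\|\bH\|_{\mathrm{op}}$.

For the Frobenius bound, it suffices by Lemma~\ref{windows} to show $\|\bv\|_2^2\lessapprox n^2\bar k\epsilon^2$ for each window. The tail satisfies
\[
\sum_{j>r}(v_j^*)^2\le\|\bv\|_1^2/r\lessapprox n^2k\epsilon^2 .
\]
It is therefore enough to prove $j(v_j^*)^2\lessapprox n^2\bar k\epsilon^2$ for each $j\le r$. For $j\le\bar k$, this follows from $v_1^*\lessapprox n\epsilon$, which the $L^1$ version of \eqref{key} provides.

Now let $\bar k<j\le r$. Then $\bar k<r$, so $\bar k\ge k=\max\{1,M_r/r\}$ and $\bar k^4\ge k/\epsilon$. Also $\bar k\le1/\epsilon$. Hence $J=1/(\epsilon\bar k)$ lies in $[1,J_0]$. By \eqref{key}, \eqref{holder} and the nuclear bound,
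\[
\frac{j(v_j^*)^2}{n^2}\lessapprox k\epsilon^3J\max\Big\{\frac Jj,1\Big\}+\frac\epsilon J
\le\epsilon^2\max\Big\{\frac k{\epsilon\bar k^3},\frac k{\bar k}\Big\}+\epsilon^2\bar k\le2\epsilon^2\bar k .
\]

\emph{Step 2: case (i).} Apply Lemma~\ref{dither}(b) to $\mathcal F=\cK_r\times\cK_r$, with $\eta=1/n$ and $D=CrL$. On the window we have $|g(t)|\le\ell|h_t|$, and \eqref{adm} gives $\ell p_t\le\Lambda^{C_0}nw_t/m$. Thus every admissible $p$ satisfies
\[
\|g\|_{L^1(p)}\le\frac{8\ell}n+\Lambda^{C_0}\frac nm\sum_tw_t\Big(|h_t|-\frac8n\Big)^+\lessapprox n\epsilon,
\]
where we used $n\epsilon\ge1$. So $\delta\lessapprox\epsilon$, and Step 1 applies.

\emph{Step 3: case (ii).} Fix a number $\eta\ge\epsilon$, to be chosen below independently of the thresholds. Fix a window and a power of two $\Gamma\in[1,8n^2]$. Let $\mathcal F$ consist of all pairs $(\bx,\bx+g'/\ell)\in\cK_r\times\mathcal B$, where $g'$ is supported on the window and has Fourier $\ell_1$-norm at most $\Gamma$. By Lemmas~\ref{maurey} and~\ref{cover}, $\mathcal F$ has a cover of diameter $3n\eta/\ell$ with $D\lessapprox r+\Gamma^2/(n\eta)^2$. Apply Lemma~\ref{dither}(b) to each of these families.

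For the actual error, $x_t+g(t)/\ell$ lies on the segment from $x_t$ to $\bar x_t$. So $(\bx,\bx+g/\ell)$ is a consistent pair in $\mathcal B$. By Lemma~\ref{windows}, it belongs to a family with $\Gamma\le\max\{1,2\|\bH\|_\star\}$. Arguing as in Step 2 and then using \eqref{both}, we obtain
\[
\delta\lessapprox\eta+\frac{\|\bH\|_\star^2}{n^2\eta^2m}\lessapprox\eta+\frac{\epsilon}{J_0\eta^2}\,\delta ,
\]
with constants independent of $\eta$. Take $\eta=\Lambda^{C}\sqrt{\epsilon/J_0}$, with $C$ so large that the last term contributes at most $\delta/2$. Then $\delta\lessapprox\sqrt{\epsilon/J_0}$. Since also $\delta\le3$, \eqref{both} gives the operator bound in (ii). If $M_r\le r$, then $\sqrt{\epsilon/J_0}=\epsilon$, and Step 1 applies.

\emph{Step 4: removing the excess antennas.} Let $E=\lceil\Lambda^{C_0}\rceil$. If $m\le4E^3r$, the theorem is trivial, so assume otherwise.

If $M_t\ge E$, run the construction with the sizes $\lfloor M_t/E\rfloor$ and $\lfloor M_r/E\rfloor$.

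If $M_t<E$, run it with the sizes $1$ and $\lfloor M_r/E^2\rfloor$, and replace the resulting array $(\cT,\cR)$ by $(\{0\},\cT+\cR)$. This divides each multiplicity by at most $|\cT|\le E$. So \eqref{adm} still holds with a larger absolute constant, and the proof above applies unchanged.

In both cases the reduced sizes satisfy \eqref{standing}, and the array has size $(M_t,M_r)$. The quantities $\epsilon$, $k$, $\bar k$ and $\max\{1,M_r/r\}$ change by factors of at most $\Lambda^C$. This completes the proof.\hfill$\blacksquare$

\end{document}
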